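# Regret Lower Bounds for Budget Convex Optimization with Fallible Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc et al. [2022b] bound the regret of Dyadic Search by order $T^{1-\alpha}\ln T$ when $n$ queries at a point surely determine its value within $c/n^\alpha$. We show how far this can be improved by finding the minimax regret for every $\alpha\in(0,1)$ and every tail bound on the normalized evaluation error. If the error is controlled in $L^p$, the logarithm is removable for $p>1/(1-\alpha)$, it is necessary for $p=1/(1-\alpha)$, and the exponent $1-\alpha$ is unattainable for smaller $p$. In particular, unbiased evaluations with variance $O(1/n)$ can force regret $\sqrt T\ln T$. For Lipschitz objectives we also find the rates for $\alpha\ge1$, where a second transition occurs.

## 1 Setting

In this section, we describe the budget problem of Bachoc et al. [2022a,b, 2024] with unit budgets, and we allow its accuracy guarantee to fail with some probability.

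For $M>0$, let $\mathcal F_M$ be the set of continuous convex functions $f\colon[0,1]\to\mathbb R$ with $\max f-\min f\le M$. Both players below may randomize.

> **Optimization Protocol 1**
>
> **input:** an objective $f\in\mathcal F_M$, fixed in advance and hidden from the optimizer
>
> **for** $t=1,2,\dots$
> 1. The optimizer spends one unit of budget on a point $X_t\in[0,1]$.
> 2. The environment answers with an estimate $Y_t\in\mathbb R$ of $f(X_t)$.

Write $\mathfrak B_t:=\sum_{s\le t}\mathbb I\{X_s=X_t\}$. An *$n$-run* is a block of $n$ consecutive queries at a point $x$ that was never queried before. Its *value* is the last answer, and its *error* is the distance from this value to $f(x)$. Stopping times refer to the filtration generated by the optimizer's random seed and the answers.

Fix $\alpha>0$ and a nonincreasing *profile* $\kappa\colon(0,1]\to[0,\infty)$.

**Assumption 1.** For every optimizer, stopping time $\sigma$, $n\in\mathbb N$, and $\delta\in(0,1]$,
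$$
\mathbb P\Bigl(\sigma<\infty\text{ and rounds }\sigma+1,\dots,\sigma+n\text{ form an $n$-run with error}>\frac{\kappa(\delta)}{n^\alpha}\Bigr)\le\delta .
$$

In words, each run comes with a confidence interval at every level, and the errors of different runs may be arbitrarily dependent. There are three main examples.

- *Sure intervals.* In Bachoc et al. [2022b], the answer is an interval of length at most $c/\mathfrak B_t^\alpha$ that contains $f(X_t)$. Its midpoint satisfies Assumption 1 with $\kappa\equiv c$.
- *Independent noise.* Averages of independent $1$-subgaussian samples satisfy it with $\alpha=1/2$ and $\kappa(\delta)=\sqrt{2\ln(2/\delta)}$.
- *Surrogates.* Random continuous functions $F_1,F_2,\dots$ are drawn before the interaction, and $Y_t=F_{\mathfrak B_t}(X_t)$. This models a simulator that uses the same seed at all points. By Markov's inequality, the moment bound
$$
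\bigl(\mathbb E\|F_n-f\|_\infty^p\bigr)^{1/p}\le c/n^\alpha\qquad\text{for all }n\in\mathbb N \tag{1}
$$
implies Assumption 1 with $\kappa(\delta)=c\,\delta^{-1/p}$. We call the surrogates *unbiased* if $\mathbb EF_n=f$ for all $n$.

The cumulative regret is $R_T:=\sum_{t=1}^T\bigl(f(X_t)-\min f\bigr)$. We study the minimax regret
$$
\mathcal R_T:=\inf\sup\mathbb E R_T .
$$
The infimum is over optimizers that know $T,M,\alpha,\kappa$. The supremum is over $f\in\mathcal F_M$ and environments satisfying Assumption 1.

For sure intervals, the bound of Bachoc et al. [2022b, Theorem 1] has order
$$
T^{1-\alpha}\bigl(c\ln(MT)+1\bigr)+M . \tag{2}
$$
For stochastic noise, Gao and Gao [2026] obtain the minimax rate $\sqrt T$, and for adversarially changing losses they obtain $\sqrt{T\ln T}$ (we rely on the account in He and Zhang [2026, Section 2.3]). Carpentier et al. [2026] give sharp bounds on the optimization error under independent noise. Independence also allows robust estimators to turn finite variance into subgaussian confidence intervals [Bubeck et al., 2013].

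These results leave open what an accuracy guarantee is worth without certainty or independence. We will see that (2) is the optimal order under (1) with $p=1/(1-\alpha)$. For $p=2$, the resulting rate $\sqrt T\ln T$ exceeds even the rate for adversarial losses.

## 2 Guarded Search

In this section, we define the algorithm that will match our main lower bound. Dividing $f$, $\kappa$, and the answers by $M$, we take $M=1$.

To *evaluate* $x\in(0,1)$ with *length* $n$ and *tolerance* $\eta\le1$ means to perform an $n$-run at a new point $x'$ such that $|f(x')-f(x)|\le\eta/(2T)$. Such a point can be chosen without knowing $f$, because convexity gives
$$
|f(x')-f(x)|\le|x'-x|/\min\{x,1-x\}.
$$
The evaluation is *accurate* if its value is within $\eta$ of $f(x)$. If it starts at a stopping time, Assumption 1 yields
$$
\kappa(\delta)n^{-\alpha}\le\eta/2\quad\Longrightarrow\quad\mathbb P(\text{it takes place and is inaccurate})\le\delta . \tag{3}
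$$
We will charge its queries to $x$ instead of $x'$, which changes $R_T$ by at most $1/2$ in total.

For $t\in[T]:=\{1,\dots,T\}$ and $i\ge0$, define
$$
h(t):=\min\bigl\{1,\ \kappa(t/T)\,t^{-\alpha}\bigr\}\qquad\text{and}\qquad\eta_i:=2^{-i}.
$$
For $i\ge1$, let $n_i$ be the smallest $n\in[T]$ with $h(n)\le\eta_i/2$, or $T$ if there is none. For length $n_i$ and tolerance $\eta_i$, the probability in (3) is then at most $n_i/T$. Accepting a risk proportional to the budget spent is the idea behind MOSS [Audibert and Bubeck, 2009].

> **Algorithm 2 (Guarded Search)**
>
> **initialization:** $[a,b]:=[0,1]$, $z:=1/2$, and $k_i:=0$, $u_i:=+\infty$ for all $i\ge1$
>
> In each *epoch*, let $l<m<r$ be the points at $1/4$, $1/2$, $3/4$ of $[a,b]$. For *levels* $i=1,2,\dots$, perform the following *test*.
> 1. Evaluate $l,m,r$ with length $n_i$ and tolerance $\eta_i$. Let $y^-$ and $y^+$ be the smallest and largest values, obtained at $x^-$ and $x^+$.
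> 2. If $y^+-y^->3\eta_i$ and $k_i<24$, **delete** the side of $x^+$ that does not contain $x^-$ (so $x^+$ becomes an endpoint), increase $k_i$ by one, and start a new epoch.
> 3. Otherwise, if $y^+-y^->3\eta_i$ or $y^+>u_i$, **stop** and query $z$ forever.
> 4. Otherwise, the test is **passed**. If $u_i=+\infty$, set $u_i:=y^++17\eta_i$ and $z:=m$.

The three-point deletion follows Agarwal et al. [2013] and Dyadic Search. The counters $k_i$ and the ceilings $u_i$ limit the damage of a wrong deletion: mistakes at fine levels cannot carry the search to points that are bad at a coarse level.

## 3 Cumulative Regret Analysis

**Theorem 1.** *For any $\alpha\in(0,1)$, profile $\kappa$, $M>0$, and $T\in\mathbb N$, let*
$$
\Psi_T:=M+\sum_{t=1}^T\min\Bigl\{M,\ \frac{\kappa(t/T)}{t^\alpha}\Bigr\}.
$$
*Then*
$$
\frac{1-\alpha}{260}\,\Psi_T\ \le\ \mathcal R_T\ \le\ 2\cdot10^5\,\Psi_T .
$$
*The lower bound holds already for $M$-Lipschitz objectives and unbiased surrogates. The upper bound is attained by Guarded Search and holds for every $\alpha>0$.*

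Comparing the sum with an integral shows that
$$
\Psi_T/T^{1-\alpha}\longrightarrow\int_0^1\kappa(\delta)\delta^{-\alpha}\,\mathrm d\delta .
$$
Hence regret $O(T^{1-\alpha})$ is achievable *if and only if* this integral is finite. It is finite for sure intervals, so the logarithm in (2) can be avoided in the original model. It is also finite for subgaussian profiles, so the rate $\sqrt T$ needs no independence between runs.

**Proof.** By rescaling, assume $M=1$.

*Lower bound.* For $\theta,s\in\mathbb R$, let $f_{\theta,s}(x):=|x-\theta|+s$. By the triangle inequality, for every $D\ge0$,
$$
0\le f_{\theta+D,s+D}(x)-f_{\theta,s}(x)\le2\min\bigl\{D,\ |x-(\theta+D)|\bigr\}. \tag{4}
$$
Thus the environment can pretend that the minimizer is $\theta+D$ while making only small errors near that point. To notice, the optimizer has to invest in points that look suboptimal. We will set up a family of such deceptions, each of which has to be paid for separately.

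Consider finitely many *scenarios* $i$. Each has a probability $\pi_i$, a shift $D_i\in[0,1/2]$, and error caps $e_i(n)\ge0$, where $\sum_i\pi_i\le1/4$. For the objective $f=f_{\theta,s}$ with $(\theta,s)\in[0,1]^2$, put
$$
\Delta_{i,n}:=\min\bigl\{f_{\theta+D_i,s+D_i}-f,\ e_i(n)\bigr\}.
$$
The whole sequence of surrogates is determined by a single draw:
$$
(F_n)_n=\begin{cases}
(f+\Delta_{i,n})_n&\text{with probability }\pi_i,\text{ for each }i,\\
(f-\Delta_{i,n})_n&\text{with probability }\pi_i,\text{ for each }i,\\
(f)_n&\text{with the remaining probability, which is at least }1/2.
\end{cases}
$$
The second line makes the surrogates unbiased. Let $\bar R$ be the expected regret of a given optimizer, averaged over $(\theta,s)$ uniform on $[0,1]^2$.

**Claim 1.** *Suppose that weights $w_i\ge0$, deadlines $T_i\in[T]$, and $A>0$ satisfy the following.*

*(a) For every $i$, $\ w_i\le A\pi_iD_iT_i$.*

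*(b) For all $g\ge0$ and $N\in\mathbb N$, the scenarios such that $2\min\{g,D_i\}>e_i(n)$ for some $n\le\min\{N,T_i\}$ have total weight at most $AgN$.*

*Then $\bar R\ge\frac1{16A}\sum_iw_i$.*

*Proof of Claim 1.* By conditioning on its seed, we may assume that the optimizer is deterministic. Fix $(\theta',s')\in[1/2,1]^2$. Let $x_1,\dots,x_T$ be the queries when all answers are exact values of $f_{\theta',s'}$, and let $\mathfrak B_t$ refer to this sequence. Set $g_t:=|x_t-\theta'|$ and $\rho:=\sum_{t\le T}g_t$.

Call scenario $i$ *exposed* if $2\min\{g_t,D_i\}>e_i(\mathfrak B_t)$ for some $t\le T_i$. Apply (b) to each distinct queried point, with $g$ its distance from $\theta'$ and $N$ its number of queries. Summing over these points gives
$$
\sum_{i\text{ exposed}}w_i\le A\rho .
$$

Suppose now that $i$ is not exposed. Take the true parameters $(\theta'-D_i,s'-D_i)\in[0,1]^2$ and the surrogates $f+\Delta_{i,n}$. By (4) and induction on $t\le T_i$, the query at time $t$ is $x_t$ and the answer is $f_{\theta',s'}(x_t)$. The regret is therefore at least $D_iT_i-\rho$.

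Regret is nonnegative and Lebesgue measure is translation invariant, so
$$
\bar R\ge\int_{[1/2,1]^2}\Bigl(\frac\rho2+\sum_{i\text{ not exposed}}\pi_i(D_iT_i-\rho)\Bigr)\,\mathrm d\theta'\,\mathrm ds' .
$$
By (a) and $\sum_i\pi_i\le1/4$, the integrand is at least
$$
\frac\rho4+\frac1A\sum_{i\text{ not exposed}}w_i\ \ge\ \frac1{4A}\sum_iw_i .
$$
The square has area $1/4$, and the claim follows. ∎

Let $\beta:=(1+\alpha)/2$. For $i=0,\dots,\lfloor\log_2T\rfloor$, write $t_i:=2^i$ and choose
$$
\pi_i:=\frac{t_i}{8T},\qquad D_i:=\frac{h(t_i)}2,\qquad e_i(n):=h(t_i)\Bigl(\frac{t_i}n\Bigr)^{\beta},\qquad T_i:=T,\qquad w_i:=t_ih(t_i).
$$
Then $\sum_i\pi_i\le1/4$. In scenario $i$, with either sign, $\|F_n-f\|_\infty\le\min\{2D_i,e_i(n)\}$. Hence
$$
n^\alpha\|F_n-f\|_\infty\le\kappa(t_i/T)\,\min\bigl\{(n/t_i)^\alpha,\ (t_i/n)^{\beta-\alpha}\bigr\}\le\kappa(t_i/T). \tag{5}
$$
The left side can exceed $\kappa(\delta)$ only if $t_i<\delta T$. These scenarios have total probability $\sum_{t_i<\delta T}2\pi_i\le\delta$, so Assumption 1 holds.

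Condition (a) holds for any $A\ge16$. A scenario counted in (b) satisfies $t_i<N$ and $2g>h(t_i)(t_i/N)^\beta$, so
$$
w_i\le2gN\,(t_i/N)^{1-\beta}.
$$
These weights sum to at most $2gN/(1-2^{\beta-1})\le8gN/(1-\alpha)$. Thus Claim 1 applies with $A=16/(1-\alpha)$.

Since $h$ is nonincreasing, $\sum_iw_i\ge\sum_{t\le T}h(t)=\Psi_T-1$. The first query alone gives $\bar R\ge1/4$. Therefore
$$
\Psi_T\le4\bar R+\frac{256}{1-\alpha}\bar R\le\frac{260}{1-\alpha}\bar R ,
$$
which proves the lower bound.

*Upper bound.* Let $\alpha>0$ be arbitrary. Assume without loss of generality that $\min f=0$, and fix a minimizer $x^\star$. The *gap* of an epoch, and of each of its tests, is $\max\{f(l),f(m),f(r)\}$. A test is *accurate* if its three evaluations are. The geometric decay in the next claim is adapted from Bachoc et al. [2022b, Claims 2 and 3].

**Claim 2.** *Suppose that a test of level $i$ and all tests before it are accurate. Then the algorithm does not stop at this test, and $x^\star\in[a,b]$ after it. If it is passed, its gap is at most $15\eta_i$, and afterwards $16\eta_i\le u_i\le33\eta_i$.*

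*Proof of Claim 2.* We use induction over the tests.

Suppose that $y^+-y^-\le3\eta_i$. The three true values then differ by at most $5\eta_i$. If $x^\star\le m$, convexity gives
$$
f(m)\le\frac{m-x^\star}{r-m}\bigl(f(r)-f(m)\bigr)\le10\eta_i ,
$$
and the case $x^\star>m$ is symmetric. So the gap is at most $15\eta_i$ and $-\eta_i\le y^+\le16\eta_i$. The test is passed, and the bounds on $u_i$ hold.

Suppose that $y^+-y^->3\eta_i$. Then $f(x^+)>f(x^-)+\eta_i$, so $x^\star$ and $x^-$ lie on the same side of $x^+$. Moreover, $f(x^+)\in(\eta_i,30\eta_i]$, because either $i=1$ or this epoch has passed level $i-1$.

If $x^+>x^\star$, then $b-x^+\ge(b-x^\star)/4$, and convexity gives $f(x^+)\le\frac34f(b)$. Thus every deletion on the right, at any level, multiplies $f(b)$ by at most $3/4$. Since $30(3/4)^{12}<1$, at most $12$ tests of level $i$ so far, including the present one, call for a deletion on the right. The same holds on the left. Hence $k_i<24$ and the deletion is carried out. ∎

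For $j\ge1$, let $G_j$ be the event that, for each $i\in[j]$, the following tests are accurate whenever they take place:

- the first $24(j-i+1)+1$ tests of level $i$;
- the first $25$ tests of level $i$ whose gap exceeds $34\eta_i$.

The events $G_j$ decrease with $j$. Since $f$ is fixed, all the evaluations involved start at stopping times. A union bound gives
$$
\mathbb P(G_j^c)\le\frac3T\sum_{i=1}^j\bigl(24(j-i)+50\bigr)n_i . \tag{6}
$$

**Claim 3.** *On $G_j$, every epoch that passes level $j$ has gap at most $34\eta_j$. Moreover, if the algorithm stops, then $f(z)\le34\eta_j$.*

*Proof of Claim 3.* Call a test *early* if no test of level $j$ was passed before it. An early test has some level $i\le j$. Each previous test of level $i$ belongs to a different epoch, which ended with a deletion at a level in $\{i,\dots,j\}$. There are at most $24(j-i+1)$ such epochs, so all early tests are accurate on $G_j$.

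By Claim 2, the algorithm does not stop at an early test. Also, the first epoch to pass level $j$, if any, has gap at most $15\eta_j$ and sets $u_j\le33\eta_j$.

Suppose that a later epoch with gap above $34\eta_j$ passes level $j$, and take the first one. All previous tests of level $j$ with such a gap caused deletions, so there were at most $24$ of them. The present test is therefore accurate. This gives $y^+>33\eta_j\ge u_j$, a contradiction.

Finally, ceilings are set in increasing order of level. So, once $u_j$ is set, $z$ is always the midpoint of an epoch that has passed level $j$. ∎

Let $J$ be the number of events $G_j$ that hold, with $\eta_\infty:=0$. Put $S:=\sum_{i\ge1}n_i\eta_i$. Since $n_i\le1+|\{t\in[T]:h(t)>\eta_i/2\}|$, we have
$$
S\le1+4\sum_{t\le T}h(t)\le4\Psi_T .
$$

Define the *depth* of an epoch as the highest level that it starts by time $T$. At most $25$ epochs have a given depth $k$: up to $24$ that end with a deletion at level $k$, and the last epoch. The tests of each take at most $3\sum_{i\le k}n_i$ rounds. By Claim 3 and $f\le1$, its gap is at most
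$$
34\eta_{\min\{k-1,J\}}\le68\eta_k+34\eta_J .
$$
Each round after stopping costs at most $34\eta_J$. Hence
$$
R_T\le\tfrac12+34T\eta_J+25\cdot3\cdot68\sum_{k\ge1}\eta_k\sum_{i\le k}n_i=\tfrac12+34T\eta_J+10200\,S .
$$
By (6),
$$
T\,\mathbb E\eta_J\le T\sum_{j\ge1}2\eta_j\,\mathbb P(G_j^c)\le6S\sum_{q\ge0}2^{-q}(24q+50)=888\,S .
$$
We obtain $\mathbb ER_T\le\frac12+40392\,S\le2\cdot10^5\,\Psi_T$. ∎

## 4 Regret under Moment Bounds

In this section, we take $\kappa(\delta)=c\,\delta^{-1/p}$ with $1\le p<\infty$. The constants hidden in $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and $p$.

**Theorem 2.**

*(i) If $\alpha\in(0,1)$, $p=1/(1-\alpha)$, and $M\le cT^{1-\alpha}\le MT$, then*
$$
\mathcal R_T\asymp c\,T^{1-\alpha}\Bigl(1+\ln\frac{MT^\alpha}{c}\Bigr).
$$

*(ii) Let $c=M=1$ and $T\ge2$. For $\alpha>1$, restrict the objectives to be $1$-Lipschitz. Then*
$$
\mathcal R_T\asymp
\begin{cases}
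T^{1-\alpha}&\text{if }\alpha<1-1/p,\\
T^{1-\alpha}\ln T&\text{if }\alpha=1-1/p,\\
T^{1/(1+\alpha p)}&\text{if }1-1/p<\alpha\le1,\\
T^{1-\alpha p/(1+p)}&\text{if }1<\alpha<1+1/p,\\
\ln T&\text{if }\alpha=1+1/p,\\
1&\text{if }\alpha>1+1/p.
\end{cases}
$$

*All the lower bounds hold already for $M$-Lipschitz objectives and unbiased surrogates satisfying (1).*

For $\alpha>1$, these rates are polynomially smaller than $\Psi_T\asymp T^{1/(1+\alpha p)}$. So the lower bound of Theorem 1 cannot be extended to that range. The algorithm that achieves them rechecks its deletions and undoes them when needed, in the spirit of backtracking in noisy search [Feige et al., 1994].

**Proof.** *The case $\alpha<1$.* In (i), the summands of $\Psi_T$ equal $\min\{M,cT^{1-\alpha}/t\}$, so $\Psi_T$ has the stated order. In (ii), they equal $\min\{1,T^{1/p}t^{-\alpha-1/p}\}$. Their sum has order $T^{1-\alpha}$, $T^{1-\alpha}\ln T$, or $T^{1/(1+\alpha p)}$ according as $\alpha+1/p$ is below, equal to, or above $1$. Theorem 1 gives all these rates, and also the upper bound for $\alpha=1$.

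It remains to make the hard surrogates satisfy (1). Rescale to $M=1$. We have $2\pi_i\kappa(t_i/T)^p=c^p/4$, so (5) yields
$$
\mathbb E\bigl(n^\alpha\|F_n-f\|_\infty\bigr)^p\le\frac{c^p}4\sum_i\min\bigl\{(n/t_i)^{\alpha},\ (t_i/n)^{\beta-\alpha}\bigr\}^p\le(\Lambda c)^p
$$
for a constant $\Lambda=\Lambda(\alpha,p)\ge1$, because the sum is geometric on both sides of $n$. Running the construction with $c/\Lambda$ in place of $c$ gives (1) and loses at most a factor $\Lambda$.

From now on, $c=M=1$ and $\gamma:=\alpha p/(1+p)$. For $\alpha\ge1$, the claimed rate is the order of $\sum_{t\le T}t^{-\gamma}$.

*Lower bound for $\alpha\ge1$.* We apply Claim 1 to deceptions that are large but temporary. Keep $t_i=2^i\le T$ and $\beta=(1+\alpha)/2$. If $\alpha=1$, use only the largest $t_i$. For a small constant $\varepsilon>0$, choose
$$
\pi_i:=\varepsilon t_i^{-\gamma},\qquad D_i:=\tfrac12,\qquad e_i(n):=t_i^{-\gamma}\Bigl(\frac{t_i}n\Bigr)^\beta\mathbb I\{n\le t_i\},\qquad T_i:=t_i,\qquad w_i:=t_i^{1-\gamma}.
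$$
Since $\gamma(1+p)=\alpha p$,
$$
\mathbb E\bigl(n^\alpha\|F_n-f\|_\infty\bigr)^p\le2\varepsilon\sum_{t_i\ge n}(n/t_i)^{(\alpha-\beta)p}.
$$
The sum is geometric if $\alpha>1$ and has at most one term if $\alpha=1$. Thus (1) and $\sum_i\pi_i\le1/4$ hold for $\varepsilon=\varepsilon(\alpha,p)$ small enough.

Condition (a) holds for $A\ge2/\varepsilon$. A scenario counted in (b) satisfies $2g>t_i^{-\gamma}\max\{1,(t_i/N)^\beta\}$, so
$$
w_i\le2gN\min\bigl\{t_i/N,\ (N/t_i)^{\beta-1}\bigr\}.
$$
These weights sum to $O(gN)$, again by geometric decay or because there is only one. Claim 1 gives a lower bound of order $\sum_it_i^{1-\gamma}\asymp\sum_{t\le T}t^{-\gamma}$. When $\alpha=1$, the last comparison uses $\gamma<1$.

*Upper bound for $\alpha>1$.* Assume $\min f=0$. Since $f$ is $1$-Lipschitz, the endpoints $0$ and $1$ can also be evaluated. Call a closed interval $I$ a *$j$-bracket* if
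$$
\{f\le\eta_j\}\subseteq I\subseteq\{f\le2\eta_j\}.
$$
In particular, $[0,1]$ is a $0$-bracket.

The next procedure uses tolerance $\xi:=\eta_j/100$ throughout. An evaluation *with risk $\delta$* has length
$$
\bigl\lceil(2\delta^{-1/p}/\xi)^{1/\alpha}\bigr\rceil\asymp2^{j/\alpha}\delta^{-1/(\alpha p)},
$$
so that (3) applies.

> **Procedure** $\mathrm{shrink}([a,b],j,\delta,\delta')$
> 1. Evaluate the points $a+q(b-a)/1600$, for $q=0,\dots,1600$, with risk $\delta$. Let $y^-$ and $y^+$ be the smallest and largest values, and let $z$ attain $y^-$.
> 2. **Fail** if $y^+-y^->300\xi$. Also fail if $a>0$ and the value at $a$ is below $y^-+75\xi$, or if $b<1$ and the value at $b$ is below $y^-+75\xi$.
> 3. Set $(v,w):=(a,z)$ and repeat $j+3$ times: evaluate $(v+w)/2$ with risk $\delta'$, and let this point replace $v$ if its value exceeds $y^-+75\xi$, and $w$ otherwise. Let $a'$ be the final $v$.
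> 4. Obtain $b'$ in the same way from $(v,w):=(b,z)$, and **return** $[a',b']$.

The procedure makes $O(j+1)$ evaluations, all in $[a,b]$, and any returned interval is contained in $[a,b]$.

**Claim 4.** *Suppose that the evaluations in Step 1 are accurate. If $[a,b]$ is a $j$-bracket, the procedure does not fail. For any input on which it does not fail, $f\le8\eta_j$ on $[a,b]$, and the output is a $(j+1)$-bracket provided that the remaining evaluations are accurate.*

*Proof of Claim 4.* First note that if $x^\star\in[a,b]$ and $f\le H$ on $[a,b]$, then some grid point has $f\le H/800$. To see this, take the first grid point from $x^\star$ towards the farther endpoint and use convexity.

For a $j$-bracket, this gives $y^-\le2\xi$. Also $y^+-y^-\le202\xi$, and each endpoint checked in Step 2 has value at least $99\xi$. So the procedure does not fail.

Now consider any input on which it does not fail. Each checked endpoint has $f\ge f(z)+73\xi$, so $\{f\le50\xi\}\subseteq[a,b]$ by convexity. The true values on the grid differ by at most $302\xi$. The slope comparison of Claim 2, applied to the midpoint and an endpoint, gives $f((a+b)/2)\le302\xi$. Hence $f\le604\xi\le8\eta_j$ on $[a,b]$. The first observation now yields $-\xi\le y^-\le2\xi$ and $f(z)\le3\xi$.

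If the remaining evaluations are accurate, every point replacing $v$ has $f>73\xi$. So $[a',b']$ still contains $\{f\le50\xi\}$. We always have $f(w)\le78\xi$, and at the end $|v-w|\le2^{-j-3}=12.5\,\xi$. Thus $f(a'),f(b')\le100\xi$. Since $\eta_{j+1}=50\xi$, the output is a $(j+1)$-bracket. ∎

Let $\lambda:=1/(3\alpha)$, $\delta_k:=2^{-(1+\lambda)k}$, and $I_0:=[0,1]$. In stage $k=0,1,\dots$, the optimizer calls
$$
I_{k+1}:=\mathrm{shrink}\bigl(I_k,\ k,\ 2^{-k},\ 2^{-(1-\lambda)k}\bigr).
$$
If this call fails, it *restarts*. Beginning with $I=[0,1]$, it replaces $I$ by $\mathrm{shrink}(I,j,\delta_k,\delta_k)$ for $j=0,\dots,k$, leaving $I$ unchanged upon failure. The result is $I_{k+1}$.

By (3), an inaccurate evaluation occurs in stage $k$ with probability

- $O(2^{-k})$ in Step 1 of the first call;
- $O\bigl((k+1)2^{-(1-\lambda)k}\bigr)$ in the rest of the first call;
- $O\bigl((k+1)^2\delta_k\bigr)=O(2^{-k})$ in the restart.

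Outside the first and third events, Claim 4 gives $f\le8\eta_k$ on $I_{k+1}$. Outside all three, $I_{k+1}$ is a $(k+1)$-bracket. Both statements hold whatever happened in earlier stages. Consequently, for all $k\ge0$,
$$
\mathbb E\max_{I_k}f=O(2^{-k})\qquad\text{and}\qquad\mathbb P(\text{stage $k$ restarts})=O\bigl((k+1)2^{-(1-\lambda)k}\bigr). \tag{7}
$$

Put $N_k:=2^{k/\gamma}=2^{k/\alpha+k/(\alpha p)}$. We split the expected regret of stage $k$ into three terms.

The first call takes $O(N_k)$ rounds inside $I_k$. By (7), it contributes $O(2^{-k}N_k)$.

In a restart with only accurate evaluations, call $j$ works in a $j$-bracket. Since $\alpha>1$, such a restart costs
$$
O\Bigl(\delta_k^{-1/(\alpha p)}\sum_{j\ge0}(j+1)2^{-j}2^{j/\alpha}\Bigr)=O\bigl(\delta_k^{-1/(\alpha p)}\bigr)=O\bigl(2^{-2\lambda k}N_k\bigr).
$$
By (7), it also contributes $O(2^{-k}N_k)$.

A restart with an inaccurate evaluation costs at most its duration. Since $\alpha p>1$, it contributes
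$$
O\bigl((k+1)^4\,2^{k/\alpha}\delta_k^{1-1/(\alpha p)}\bigr)=O\bigl((k+1)^4\,2^{-\lambda k(1-1/(\alpha p))}\,2^{-k}N_k\bigr)=O(2^{-k}N_k).
$$

Stage $k$ lasts at least $N_k$ rounds, so the stages $k\le\lceil\gamma\log_2T\rceil$ cover the first $T$ rounds. Summing over them,
$$
\mathbb ER_T=O\Bigl(\sum_{k=0}^{\lceil\gamma\log_2T\rceil}2^{k(1/\gamma-1)}\Bigr)=O\Bigl(\sum_{t\le T}t^{-\gamma}\Bigr).\qquad∎
$$
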